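# The Intersection Projection Method: A Convergence Proof by a Geometric Series

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In his work on the generalized inverse in linear programming, Pyle [13] was led to the restricted fixed point problem $Pz=z\geq\theta$, $z\neq\theta$, where $P$ is a perpendicular projection matrix and $\theta$ is the zero vector. His method starts from the vector of ones, and alternately replaces negative elements by zeros and multiplies by $P$. His main theorem [13, Theorem 4.2] states that if the problem has a solution, the iterates reach or converge to one.

The method is a case of alternating projection onto two convex sets [4]. The simplest earlier proof known to the author is the Fejér monotonicity argument (see [9], [2]), of which Pyle's proof is a long form. It has five steps:

- (a) The distance from the iterates to each non-negative fixed point is non-increasing.
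- (b) The gap between successive projections tends to zero.
- (c) Some subsequence converges, and its limit is a non-negative fixed point.
- (d) Step (a), applied again at that limit, gives convergence of the whole sequence.
- (e) A further monotonicity argument shows that the limit is not $\theta$.

In this paper steps (a)–(d) are replaced by one estimate: *after the first iteration, the negative part of the iterate shrinks in length by a fixed factor at every step.* The negative parts are therefore summable, and the limit is

$$z=P\,(\text{initial vector}+\text{sum of the negative parts}).$$

Step (e) is read off from this formula. The convergence argument needs no subsequence, no comparison with a solution and no division into cases. Its only tools are the theorem of Pythagoras and the diagonalization of a symmetric matrix.

The Fejér argument can also be written compactly, so the simplification claimed is chiefly one of structure. Moreover, (a)–(e) give no rate. Geometric convergence is known [1], [2], but is usually obtained by adding Hoffman's error bound [6] to the Fejér argument. Here it is part of the convergence proof, and no error bound is assumed.

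Several ingredients have precedents. Deducing geometric convergence from a lower bound for a gradient is Polyak's method [12], [7], and the inequality $\|Py\|^2\geq\sigma\|y\|^2$ below is a bound of that kind. The constant $\sigma$ occurs in the work of Stewart [14] and O'Leary [10]. Bauschke and Tung [3] use the fact that projection onto a polyhedral cone selects among finitely many linear projections. They obtain summability of the steps, in much greater generality, from a theorem of Güntürk and Thao proved by induction on the number of subspaces. Excluding $z=\theta$ by an inner product with a solution is Pyle's idea. The contribution here is the direct argument of Section 3.

**2. Notation, definitions and supporting facts.** Vectors lie in real Euclidean space $E^t$, with inner product $(x,y)$ and length $\|x\|$. Inequalities between vectors are elementwise. Throughout, $P$ is a real $t$ by $t$ matrix with $P^2=P^T=P\neq0$.

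<u>Definition 2.1</u>: Given $x^{(0)}\in E^t$, put, for $k=0,1,\ldots$,

$$w_i^{(k)}=\max(x_i^{(k)},0),\qquad y_i^{(k)}=\max(-x_i^{(k)},0),\qquad x^{(k+1)}=Pw^{(k)}.$$

This is the iteration of [13], where $w^{(k)}$ is written $I^{(k)}x^{(k)}$. Note that $w^{(k)}=x^{(k)}+y^{(k)}$, and that $\|y^{(k)}\|$ is the distance from $x^{(k)}$ to the set of non-negative vectors.

<u>Definition 2.2</u>: Let $\sigma$ be the least positive eigenvalue occurring among the matrices $PDP$, where $D$ ranges over the $2^t$ diagonal matrices of zeros and ones.

There are finitely many such eigenvalues, and $D=I$ supplies the eigenvalue 1. Hence $0<\sigma\leq1$.

Two facts will be used. The first is the theorem of Pythagoras:

$$\|v-Pv\|^2=\|v\|^2-\|Pv\|^2. \tag{2.1}$$

The second is that each of the symmetric matrices $H=PDP$ satisfies

$$\|Hv\|^2\geq\sigma\,(Hv,v). \tag{2.2}$$

To see this, expand $v$ in orthonormal eigenvectors of $H$. No eigenvalue $\lambda$ lies strictly between $0$ and $\sigma$, so each satisfies $\lambda^2\geq\sigma\lambda$.

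**3. Convergence of the intersection projection method.**

<u>Theorem 3.1</u>: For every $x^{(0)}\in E^t$, the sequence $\{x^{(k)}\}$ converges to a vector $z=Pz\geq\theta$. If $x^{(0)}$ is the vector of ones, and there is a vector $\xi=P\xi\geq\theta$ with $\xi\neq\theta$, then $z\neq\theta$.

<u>Proof</u>: Fix $k\geq1$ and write $x,w,y$ for $x^{(k)},w^{(k)},y^{(k)}$. Then $Px=x$ and $y=-Dx$, where the diagonal matrix $D$ has ones where $x$ is negative and zeros elsewhere. For $H=PDP$ this gives $Hx=-Py$ and $(Hx,x)=(Dx,x)=\|y\|^2$. Thus (2.2) reads $\|Py\|^2\geq\sigma\|y\|^2$.

Since $w\geq\theta$, the distance from $x^{(k+1)}=Pw$ to the non-negative vectors is at most $\|w-Pw\|$. Using $w=x+y$, $Px=x$ and (2.1),

$$\|y^{(k+1)}\|^2\leq\|w-Pw\|^2=\|y-Py\|^2\leq(1-\sigma)\,\|y^{(k)}\|^2. \tag{3.1}$$

So $\sum y^{(k)}$ converges, by comparison with a geometric series. The recursion $x^{(k+1)}=P(x^{(k)}+y^{(k)})$ and $P^2=P$ now give

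$$x^{(k+1)}=P\big(x^{(0)}+y^{(0)}+\cdots+y^{(k)}\big)\;\longrightarrow\; z=Ps,\qquad s=x^{(0)}+\sum_{j=0}^{\infty}y^{(j)}. \tag{3.2}$$

Hence $Pz=z$. Also $z=\lim w^{(k)}\geq\theta$, because $y^{(k)}\to\theta$.

Finally, if $x^{(0)}$ is the vector of ones, every element of $s$ is at least 1. Then $(z,\xi)=(s,P\xi)=(s,\xi)>0$, so $z\neq\theta$. ∎

Theorem 3.1 contains the whole of [13, Theorem 4.2]. Alternative (II) of that theorem, convergence to a non-zero $z=Pz\geq\theta$, always holds under its hypotheses. Alternative (I), in which some iterate is already a solution, is the case in which the sequence becomes constant.

**4. The rate of convergence.** Relation (3.1) gives the contraction factor $\sqrt{1-\sigma}$. Using it twice gives a better one. This refinement is not needed for Theorem 3.1.

<u>Theorem 4.1</u>: For every $x^{(0)}\in E^t$ and every $k\geq1$,

$$\|y^{(k+1)}\|\leq(1-\sigma)\,\|y^{(k)}\|\qquad\text{and}\qquad\|x^{(k)}-z\|\leq\frac{1}{\sigma}\,\|y^{(k)}\|.$$

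<u>Proof</u>: Put $Q=I-P$, $y=y^{(k)}$ and $y'=y^{(k+1)}$. Then $x^{(k+1)}=w^{(k)}-Qy$ and $(y',w^{(k)})\geq0$. Therefore

$$\|y'\|^2=-(y',x^{(k+1)})\leq(y',Qy)=(Qy',Qy)\leq(1-\sigma)\,\|y'\|\,\|y\|.$$

The last step uses the Cauchy–Schwarz inequality, together with the last inequality of (3.1) at the indices $k$ and $k+1$. This proves the first assertion.

By (3.2), $z-x^{(k)}=P\sum_{j\geq k}y^{(j)}$. Summing the geometric series with ratio $1-\sigma$ proves the second. ∎

**5. Numerical example and concluding remarks.** Let $P=\xi\xi^T+vv^T$, where $\xi=(1,0,0)^T$ and $v=\frac{1}{\sqrt5}(0,2,-1)^T$; that is,

$$P=\frac15\begin{bmatrix}5&0&0\\0&4&-2\\0&-2&1\end{bmatrix}.$$

If $D$ has diagonal elements $d_1,d_2,d_3$, then $PDP=d_1\xi\xi^T+\frac15(4d_2+d_3)vv^T$. Thus $\sigma=\frac15$. Starting from the vector of ones, $y^{(0)}=\theta$ and, for $k\geq1$,

$$x^{(k)}=\begin{bmatrix}1\\2a_k\\-a_k\end{bmatrix},\qquad y^{(k)}=\begin{bmatrix}0\\0\\a_k\end{bmatrix},\qquad a_k=\frac15\Big(\frac45\Big)^{k-1}.$$

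Hence $s=(1,1,2)^T$ and $z=Ps=(1,0,0)^T$. The factor $1-\sigma=\frac45$ of Theorem 4.1 is attained for every $k\geq1$.

Remarks:

(1) On the range of $P$, the iteration is the gradient method with unit step for $f(x)=\frac12\sum_i\min(x_i,0)^2$, whose gradient there is $-Py$. The bound $\|Py\|^2\geq\sigma\|y\|^2$ is the Polyak–Łojasiewicz inequality [12], [8] for $f$. It is elementary here because $f$ is made of finitely many homogeneous quadratic pieces.

(2) If $P=UU^T$, where $U$ has orthonormal columns, then $\sqrt\sigma$ is the least non-zero singular value among the row submatrices of $U$. This is the form in which it appears in [14] and [10]. For the relation of that condition measure to Hoffman's constant, see [11].

(3) Convergence was proved without assuming that $\xi$ exists. If the iteration started from the vector of ones has limit $\theta$, then (3.2) produces a strictly positive $s$ with $Ps=\theta$, which certifies that no solution exists. Gordan's theorem of the alternative is thus a consequence of the proof. For an earlier derivation of that theorem by least squares, see [5].

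(4) The reduction of linear programming to a fixed point problem [13, Theorem 3.2] is neither used nor reproved here, and it requires some care. The matrix (3.8) of [13] always fixes $(0,\ldots,0,1,1)^T$, and for this vector the normalizing denominator in that theorem vanishes. Recovering an optimal solution from $z$ therefore needs more than $z\neq\theta$.
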